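\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CP}{\mathcal{P}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\foot}{foot}

\begin{document}

\title{Curved Nash and Nonsymmetric Bargaining Games:\\
Rationality and Exact Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a bargaining game rational if every rational disagreement point leads to a rational solution. We ask whether such a game can have a curved Pareto frontier, and answer the question for any number of players and any fixed clouts. A rational game with a semialgebraic feasible set is linear. A rational game with a curved analytic frontier exists, but in every such game some solutions need exponentially many bits. On the other hand, there is a rational game with a $C^\infty$ frontier of positive curvature that can be solved exactly in polynomial time. For 2 players, the first two results give a converse to Vazirani's theorem that linear games are rational, and the third answers his question about rational nonlinear games in a strong form.
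\end{abstract}

\section{Introduction}

The optimum of a nonlinear convex program is usually irrational. The exceptions, beginning with the program of Eisenberg and Gale \cite{EG}, are the natural targets for exact algorithms. Vazirani \cite{V2} calls a convex program \emph{rational} if rational parameters always lead to a rational optimum with polynomially many bits.

Bargaining games \cite{Nash,Kalai} are a rich source of such programs. Extending work on markets with 2 buyers \cite{CDV}, Vazirani \cite{V1} proved that every 2-player game with linear constraints, i.e., every game in the class LNB2, is rational. He also solved one curved game, the circle game, by an equation of degree 4. He asked whether the larger class NB2, of 2-player games with efficiently checkable convex constraints, has a game outside LNB2 whose solution is always rational.

Read literally, that question admits a cheap answer: take a polygon with infinitely many rational vertices, accumulating at an end of the frontier. Such a game is still linear near each of its solutions. We therefore ask a different question. \emph{Can the frontier of a rational game be curved, and if so, how regular can it be?} The rational games and markets of \cite{CDV,JV,V1,V2} all have polyhedral feasible sets, and we know of no earlier result saying whether this is necessary. We fix the number of players and their clouts, assume free disposal, and regard the disagreement point as the input. There are three answers.

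First, if the constraints are polynomial, with auxiliary variables allowed, then the feasible set of a rational game is a polytope (Theorem \ref{thm.alg}). So for 2 players, the games of LNB2 are the only rational semialgebraic games.

Second, if the constraints may involve exponentials, logarithms or analytic functions on compact boxes, then curved rational games exist (Theorem \ref{thm.entire}). However, in each of them, and for each $\theta<1$, there are infinitely many $k$ for which an input of $O(k)$ bits has a solution of more than $2^{\theta k}$ bits (Theorem \ref{thm.tame}). None of these games is a rational convex program.

Third, the obstruction disappears if the frontier is only required to be $C^\infty$. We construct a small smooth perturbation of a paraboloid for which every solution is rational and can be computed exactly in polynomial time (Theorem \ref{thm.smooth}). For 2 players this game lies in NB2 and has no straight piece in its frontier. The game is artificial, and the second result explains why no formula in the usual functions could describe it. It is built for one given vector of clouts; we leave open whether one such set can serve all clouts in polynomial time.

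The work closest to our first result is Huh's classification of varieties of maximum likelihood degree one \cite{Huh}. In our language, he fixes the disagreement point and lets the clouts vary, and then there are many curved examples. We let the disagreement point vary, and there are none. Our proof deforms the clouts and sends some of them to zero, a device familiar from likelihood geometry \cite{HS}. The lower bound in the second result uses Schneider's auxiliary function method from transcendence theory; see \cite{Pila,Surroca} for related bounds on rational values of analytic functions of one variable. The analytic example adapts St\"ackel's interpolation argument \cite{St}, of which \cite{Lom} is a modern instance. Functions of one variable that map rationals to rationals of controlled height are also studied in connection with a problem of Mahler \cite{MS,Ck}. Our third result has a different difficulty: the solution map is constant along lines, so its values cannot be adjusted independently. We handle this with the simplex lemma of Diophantine approximation, and we use Lenstra's algorithm \cite{Len} to make the construction efficient.

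\section{Bargaining Games and Rationality}
\label{sec.def}

Fix $n\ge 2$ players with positive integer \emph{clouts} $w=(w_1,\dots,w_n)$; Nash's game has all $w_i=1$. Quotients of vectors and inequalities between vectors are taken coordinatewise. A \emph{feasible set} is a compact convex set $\CN\subseteq\R^n_+$ with nonempty interior and with \emph{free disposal}: $0\le u\le v\in\CN$ implies $u\in\CN$. A disagreement point $c\ge0$ is \emph{feasible} if $v>c$ for some $v\in\CN$. Its \emph{solution} $s(c)$ is the unique optimum of
\[
\text{maximize }\ \sum_i w_i\log(v_i-c_i)\qquad\text{subject to }\ v\in\CN .
\]
By uniqueness, $s$ is continuous. A point $v\in\CN$ with $v>c$ equals $s(c)$ iff
\begin{equation}\label{eq.opt}
\frac{w}{v-c}\cdot(u-v)\le 0\qquad\text{for all }u\in\CN .
\end{equation}
We write $p(c)=w/(s(c)-c)$ for this normal vector.

The game $(\CN,w)$ is \emph{rational} if $s(c)\in\Q^n$ for all $c\in\Q^n\cap\inte\CN$. In \cite{V1} a game may be a whole family of feasible sets. Our negative results apply to each member of such a family, as long as $c$ is a free part of the input.

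A set is \emph{semialgebraic} if it is defined by a first-order formula in $+,\times,<$ and real constants. We call it \emph{tame} if the formula may also use $\exp$ and restrictions to compact boxes of functions analytic near those boxes; in other words, if it is definable in $\R_{\rm an,exp}$. If $\CN$ is semialgebraic or tame, then so is the graph of $s$.

We will use four standard facts.
\begin{enumerate}
\item {\bf Analytic cell decomposition} \cite{DM}. The domain of a tame map on an open set contains finitely many connected open sets, with dense union, on which the map is analytic. If the map is semialgebraic, each coordinate $g$ also satisfies an equation $P(c,g(c))=0$ with $P$ a nonzero real polynomial.
\item {\bf Hilbert irreducibility} \cite[Ch.~9]{Lang}. If $P\in\Q[c_1,\dots,c_n,z]$ is irreducible over $\Q(c)$, then the rational $c$ for which $P(c,\cdot)$ is irreducible of the same degree are dense in $\R^n$.
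\item {\bf Siegel's lemma.} A system of $M$ homogeneous linear equations in $N\ge2M$ unknowns, with integer coefficients bounded by $A\ge 1$, has a nonzero integer solution with entries bounded by $NA$.
\item {\bf Integer programming} in fixed dimension is solvable in polynomial time \cite{Len}.
\end{enumerate}

\section{Semialgebraic Games}
\label{sec.alg}

The main step is to show that if $s$ is locally given by rational functions, then its image is locally flat. We do this over the complex numbers.

\subsection{Counting critical points}

Let $X\subseteq\C^n$ be an irreducible variety. Let $\Lambda$ be the set of pairs $(v,p)$ where $v$ is a smooth point of $X$ and $p\cdot T_vX=0$. This is a vector bundle over the smooth locus, so it is smooth and irreducible of dimension $n$. The form $\sum_i p_i\,dv_i$ vanishes on it. Let $\Lambda^\circ$ be the open subset where all $p_i\ne0$, and assume that it is nonempty. For $\omega\in\C^n$ define
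\[
\pi_\omega:\Lambda^\circ\to\C^n,\qquad \pi_\omega(v,p)=v-\omega/p .
\]
Thus $\pi_w$ recovers the disagreement point from the solution and its normal.

\begin{lemma}\label{lem.one}
If $\pi_w$ is birational, then for every $\omega\in\C^n$, each fiber of $\pi_\omega$ has at most one isolated point.
\end{lemma}

\begin{proof}
Suppose some fiber has two. Put $w(t)=w+t(\omega-w)$ and consider
\[
\Psi:\Lambda^\circ\times\C\to\C^n\times\C,\qquad (v,p,t)\mapsto(c,t)=(v-w(t)/p,\ t).
\]
A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. So $\Psi$ is dominant, of degree at least 2. Let $k$ be the algebraic closure of $\C(c_1,\dots,c_n)$. The field of Puiseux series in $t$ over $k$ is algebraically closed, so the function field of $\Lambda^\circ\times\C$ has at least two embeddings into it over $\C(c,t)$. We show that it has only one.

Fix an embedding and regard $v_i,p_i$ as series. Put $y_i=v_i-c_i=w_i(t)/p_i$, and let $\nu_i=\ord y_i$ be its order in $t$. Every $\C$-linear derivation $D$ of the Puiseux field satisfies $\sum_ip_i\,Dv_i=0$. Taking $D=\partial/\partial c_j$, applied to the coefficients, we get
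\[
p_j=-\sum_i w_i(t)\,\frac{Dy_i}{y_i}.
\]
The right side has order at least 0, and hence $\nu_j\le0$. Taking $D=t\,\partial/\partial t$ we get $\sum_i w_i(t)Dy_i/y_i=0$, whose constant term says $\sum_iw_i\nu_i=0$. The $w_i$ are positive, so all $\nu_i=0$. Therefore
\[
c':=v-w/p=c+t(\omega-w)/p
\]
differs from $c$ by terms of positive order.

Since $\pi_w$ is birational, $v$ and $p$ are fixed rational functions of $c'$. Hence $c'=c+tR(c')$, where $R$ is a vector of rational functions over $\C$ that does not depend on the embedding. Let $c''$ come from a second embedding. A nonzero polynomial over $\C$, evaluated at $c'$ or at $c''$, has order 0, because its value at $c$ is a nonzero element of $k$. Applying this to the denominators of $R$ gives $\ord(R(c')-R(c''))\ge\ord(c'-c'')$, where the order of a vector is the least order of an entry. So $\ord(c'-c'')\ge1+\ord(c'-c'')$. Thus $c'=c''$, and the two embeddings agree.
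\end{proof}

\begin{lemma}\label{lem.two}
If $X$ is not an affine subspace, then for some $\omega\in\C^n$, some fiber of $\pi_\omega$ has two isolated points.
\end{lemma}

\begin{proof}
Let $r=\dim X$, so $0<r<n$. After renumbering, a small open piece of $X$ is a graph $v_j=\varphi_j(v_1,\dots,v_r)$, $j>r$, with $\varphi_n$ not affine.

We may assume $\partial_1^2\varphi_n\not\equiv0$. Indeed, if all pure second derivatives of $\varphi_n$ vanish, then, say, $\partial_1\partial_2\varphi_n\not\equiv0$. So $\varphi_n=Av_1+B$, where $A,B$ do not depend on $v_1$, and $A$ is affine and nonconstant in $v_2$. Use $v_n,v_2,\dots,v_r$ as coordinates instead. The second derivative of $v_1=(v_n-B)/A$ in $v_2$ is affine in $v_n$, with leading coefficient $2(\partial_2A)^2/A^3\not\equiv0$. Now renumber again.

On $\Lambda$, the coordinates $p_{r+1},\dots,p_n$ are free and $p_i=-\sum_{j>r}p_j\partial_i\varphi_j$ for $i\le r$. As $\Lambda^\circ$ is dense, for each $i\le r$ some $\partial_i\varphi_j\not\equiv0$. Shrink the piece so that these derivatives, and also $\partial_1\varphi_n$ and $\partial_1^2\varphi_n$, vanish nowhere. Then $\Lambda^\circ$ is dense in each fiber of $\Lambda$ over the piece.

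Slice the piece by $v_i=c_i$ for $2\le i\le r$, obtaining a curve $v(x)$ with parameter $x=v_1$. Set $\omega_2=\dots=\omega_r=0$ and $I=\{1,r+1,\dots,n\}$, and consider the equation
\begin{equation}\label{eq.slice}
\sum_{i\in I}\frac{\omega_i\,v_i'(x)}{v_i(x)-c_i}=0 .
\end{equation}
A root at which no denominator vanishes determines a point $(v(x),p)\in\Lambda$ with $p_i=\omega_i/(v_i-c_i)$ for $i\in I$. If the root is simple and the point lies in $\Lambda^\circ$, then it is an isolated point of $\pi_\omega^{-1}(c)$.

Start with $\omega_1=a$, $\omega_n=1$ and all other $\omega_i=0$. Writing $\varphi(x)=v_n(x)$, equation (\ref{eq.slice}) becomes
\[
a\varphi+x\varphi'=c_1\varphi'+ac_n .
\]
The plane curve $x\mapsto(\varphi',a\varphi+x\varphi')$ has slope $x+(a+1)\varphi'/\varphi''$. This cannot be constant for both $a=1$ and $a=2$; choose $a$ so that it is not. A general chord of the curve is then transversal at both ends. So there are two simple roots for a nonempty open set of pairs $(c_1,c_n)$. Choose such a pair off the graph of $\varphi$. At a root, $x=c_1$ iff $\varphi=c_n$, so neither holds. Choose the other $c_i$, $i\in I$, to avoid the values of $v_i$ at the two roots.

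Both roots persist as holomorphic functions of $(\omega_i)_{i\in I}$ in a small ball. For either root, no coordinate of $p$ vanishes identically on the ball. To see this, keep $x$ and $c$ fixed, move $(v,p)$ slightly within its fiber into $\Lambda^\circ$, and set $\omega_i=p_i(v_i-c_i)$ for $i\in I$. Hence for general $\omega$ in the ball, both points lie in $\Lambda^\circ$.
\end{proof}

\subsection{From flat pieces to a polytope}

Call a nonempty open set $U\subseteq\inte\CN$ \emph{flat} if the affine hull of $s(U)$ is defined over $\Q$ and is orthogonal to $p(c)$ for every $c\in U$.

\begin{lemma}\label{lem.flat}
Let the game be rational, and let $s$ be analytic on a nonempty connected open set $U\subseteq\inte\CN$. If each $s_i$ satisfies a nontrivial polynomial equation $P(c,s_i(c))=0$ on $U$, then $U$ is flat.
\end{lemma}

\begin{proof}
Expand the coefficients of $P$ in a basis of their $\Q$-span. Each component of $P$ vanishes at $(c,s_i(c))$ for all rational $c\in U$, and hence for all $c\in U$. So we may take $P$ to have rational coefficients and, by analyticity, to be irreducible. Since $P(c,\cdot)$ has a rational root for every rational $c\in U$, Hilbert irreducibility shows that $P$ has degree 1 in its last variable. Thus $s$ agrees on $U$ with a rational map, and so does $p$.

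Let $X\subseteq\C^n$ be the Zariski closure of the image of this map $s$; it is irreducible. By (\ref{eq.opt}), the function $c'\mapsto p(c)\cdot s(c')$ is maximal at $c'=c$. So $p\cdot ds=0$ on $U$, and hence identically. For general $c$, the point $s(c)$ is smooth on $X$ and the image of $ds$ is its tangent space. Therefore $(s,p)$ is a rational map from $\C^n$ to $\Lambda^\circ$, and its composition with $\pi_w$ is the identity. Since $\Lambda^\circ$ is irreducible of dimension $n$, $\pi_w$ is birational.

By Lemmas \ref{lem.one} and \ref{lem.two}, $X$ is an affine subspace. It is spanned by the rational points $s(c)$, $c\in U\cap\Q^n$. It is orthogonal to $p(c)$ for general $c$, and so by continuity for all $c\in U$.
\end{proof}

\begin{lemma}\label{lem.poly}
If finitely many flat sets have dense union in $\inte\CN$, then $\CN$ is a polytope with rational vertices.
\end{lemma}

\begin{proof}
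Let $X_1,\dots,X_r$ be the corresponding affine hulls. By continuity, for every $c\in\inte\CN$ there is an $l$ such that
\begin{equation}\label{eq.cover}
s(c)\in X_l\quad\text{and}\quad p(c)\perp X_l .
\end{equation}
Since $c<s(c)$, compactness shows that $\CN$ consists of the nonnegative points dominated by a point of some $\CN\cap X_l$. It therefore suffices to show that $F=\CN\cap X$ is a polytope with rational vertices, where $X$ is one of the $X_l$. Note that $F$ has nonempty interior in $X$. Also, there is a vector $p>0$ such that $p\cdot u$ is constant on $X$ and equal there to its maximum over $\CN$.

Let $v>0$ lie on the boundary of $F$ in $X$. We claim that $v$ lies in some $X_l$ that does not contain $X$. Suppose not. Then every $X_l$ that passes close enough to $v$ contains $X$. Take $u\in X\setminus\CN$ very close to $v$, and let $v'$ be the point of $\CN$ nearest to $u+p$. Comparing $v'$ with $v$ gives
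\[
|u-v'|^2+2p\cdot(u-v')\le|u-v|^2,\qquad\text{where } p\cdot(u-v')\ge0 .
\]
So $v'$ is close to $v$, and both $v'$ and the normal $p'=p+u-v'$ to $\CN$ at $v'$ are positive. For small $t>0$, the point $c=v'-tw/p'$ is interior to $\CN$, and $s(c)=v'$ by (\ref{eq.opt}). By (\ref{eq.cover}), $p'$ is orthogonal to some $X_l$ through $v'$. This $X_l$ contains $X$, and hence $u$. But $p'\cdot(u-v')=p\cdot(u-v')+|u-v'|^2>0$, a contradiction.

Thus the boundary of $F$ in $X$ is covered by finitely many proper rational affine subspaces of $X$, each of the form $X\cap X_l$ or $X\cap\{v_i=0\}$. Extend them to rational hyperplanes of $X$. Each open cell of this arrangement lies inside or outside $F$, so $F$ is a finite union of polytopes with rational vertices. Being convex, it is such a polytope.
\end{proof}

Cell decomposition and Lemmas \ref{lem.flat} and \ref{lem.poly} now yield our first result.

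\begin{theorem}\label{thm.alg}
If $\CN$ is semialgebraic and $(\CN,w)$ is rational for some vector of clouts $w$, then $\CN$ is a polytope with rational vertices.
\end{theorem}

It is essential that $c$ varies. Consider the frontier
\[
v(t)=\left(\frac{t}{(2-t)(1+t)^2},\ \frac{1-t}{(2-t)^2(1+t)}\right),\qquad 0\le t\le1,
\]
an instance of the Horn uniformization in \cite{Huh}. Here $v_1$ increases with $t$ and the slope is $-(1+t)/(2-t)$, so the frontier is strictly concave. Since $t\,d\log v_1+(1-t)\,d\log v_2=0$, the solution for $c=0$ is $v(w_1/(w_1+w_2))$, which is rational for all clouts.

\section{Tame Games}
\label{sec.tame}

\subsection{An exponential lower bound}

\begin{lemma}\label{lem.height}
Let $g$ be real analytic on a nonempty connected open set $U\subseteq\R^n$, and let $0<\theta<1$. Suppose that for all $k\ge 0$, the values of $g$ on $U\cap2^{-k}\Z^n$ are rational, with denominators of $O(2^{\theta k})$ bits. Then $g$ satisfies a nontrivial polynomial equation $P(c,g(c))=0$ on $U$.
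\end{lemma}

\begin{proof}
Let $R=1+(2e)^n$. After a dyadic translation and a scaling by a power of 2, we may assume that $g$ is holomorphic near the polydisc $|c_i|\le R$, whose real points lie in $U$. Write $\|\cdot\|$ for the maximum modulus on the polydisc. For $M$ a power of 2, let $G_M=\{0,1/M,\dots,(M-1)/M\}^n$. The values of $g$ on $G_M$ have denominators at most $\exp(O(M^\theta))$.

We first show that if $h$ is holomorphic near the polydisc, real at real points, and zero on $G_M$, then
\begin{equation}\label{eq.schwarz}
\max_{[0,1]^n}|h|\le n\,e^{-M}\|h\| .
\end{equation}
Let $I_j$ denote Lagrange interpolation in the $j$th variable at the $M$ nodes. In the maximum norm on $[0,1]^n$, the operator $I_j$ has norm at most $\sum_{i=0}^{M-1}M^{M-1}/(i!\,(M-1-i)!)\le(2e)^M$. The remainder formula and Cauchy's estimate give $|(1-I_j)h|\le(R-1)^{-M}\|h\|$ on $[0,1]^n$. Since $I_1\cdots I_nh=0$, we have $h=\sum_jI_1\cdots I_{j-1}(1-I_j)h$, and (\ref{eq.schwarz}) follows.

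Let $M_0$ be a large power of 2, and put $D=\lceil M_0/\log^2M_0\rceil$ and $E=\lceil2\log^{2n}M_0\rceil$. There are at least $2M_0^n$ monomials $c^\alpha g^j$ with $0\le\alpha_i<D$ and $0\le j<E$. Each has norm $e^{o(M_0)}$. At a point of $G_M$, where $M\ge M_0$, their values have a common denominator at most
\[
\exp\bigl(nD\log M+O(EM^\theta)\bigr)\le e^{\epsilon M},
\]
where $\epsilon\to0$ as $M_0\to\infty$, uniformly in $M$. By Siegel's lemma there is a nonzero integer polynomial $P$ in these monomials such that $h(c)=P(c,g(c))$ vanishes on $G_{M_0}$ and $\|h\|\le e^{o(M_0)}$.

Suppose $h$ vanishes on $G_M$ for some $M\ge M_0$. At a point of $G_{2M}$, its value has denominator at most $e^{2\epsilon M}$ and, by (\ref{eq.schwarz}), modulus at most $e^{-M+o(M_0)}$. If $M_0$ is large enough, the value is therefore 0. By induction $h$ vanishes on a dense subset of $[0,1]^n$, and hence on $U$.
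\end{proof}

\begin{theorem}\label{thm.tame}
Let $(\CN,w)$ be rational, where $\CN$ is tame and is not a polytope with rational vertices. Then for every $\theta<1$ there are infinitely many $k$ such that, for some $c\in2^{-k}\Z^n\cap\inte\CN$, the denominator of a coordinate of $s(c)$ has more than $2^{\theta k}$ bits.
\end{theorem}

\begin{proof}
Suppose this fails for some $\theta$, which we may take to be positive. Then Lemma \ref{lem.height} applies to each $s_i$ on each of the open sets given by cell decomposition. These sets are flat by Lemma \ref{lem.flat}, and Lemma \ref{lem.poly} gives a contradiction.
\end{proof}

Together with the rationality of LNB2 \cite{V1}, the two theorems characterize the 2-player case.

\begin{corollary}
A 2-player game has a polygon with rational vertices as its feasible set iff it is semialgebraic and rational, and also iff it is tame and rational with solutions of polynomially many bits.
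\end{corollary}

\subsection{A rational analytic game}

The following notation is used in both of our constructions. Let $m=n-1$, and write points of $\R^n$ as $(x,z)$ with $x\in\R^m$. Put
\[
B=[-1,2]^m,\qquad f_0(x)=1-\sum_{i=1}^m\left(2x_i+x_i^2/2\right).
\]
Let $0<\varepsilon\le1/(6n)$. Call a smooth function $f$ on $B$ \emph{admissible} if $f-f_0$ and its partial derivatives of orders 1 and 2 are at most $\varepsilon$ in absolute value. Then $-5\le\partial_if\le-1/2$ and $\nabla^2f\preceq-\frac12 I$. The set
\[
\CN_f=\{(x,z):\ x\in[0,1]^m,\ 0\le z\le f(x)\}
\]
is a feasible set in which the constraints $x_i\le1$ are never tight. Its Pareto frontier lies on the graph of $f$ and has positive curvature.

Let $L_f(x)$ be the line through $(x,f(x))$ with direction $w/(-\nabla f(x),1)$. By (\ref{eq.opt}), a point $c\ge0$ has solution $(x,f(x))$ iff it lies on $L_f(x)$ strictly below $(x,f(x))$. A \emph{pin} of $f$ is a rational triple $(x,z,\gamma)$ with $x\in B$, $z=f(x)$ and $\gamma=\nabla f(x)$. We call $x$ its \emph{center} and $L_f(x)$ its \emph{line}. The line depends only on the triple.

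\begin{theorem}\label{thm.entire}
There is an admissible entire function $f$ such that $(\CN_f,w)$ is rational for every $w$.
\end{theorem}

\begin{proof}
List the pairs $(c,w)$ with $c\in\Q^n_+$ so that each appears infinitely often. Starting from $f_0$, we build polynomials $f_k$ and a growing finite set of pins. Let $(c,w)$ be the $k$th pair, $k\ge0$. If $c$ is infeasible for $\CN_{f_k}$, or if its solution $(x,f_k(x))$ lies over the center of a chosen pin, set $f_{k+1}=f_k$.

Otherwise choose a rational point $(x^*,z^*)>c$ near the solution, and define $\gamma^*$ by requiring $(-\gamma^*,1)$ to be parallel to $w/((x^*,z^*)-c)$. Set
\[
f_{k+1}(u)=f_k(u)+A(u)\prod_{x'}\sum_{i}(u_i-x'_i)^2 ,
\]
where $x'$ runs over the centers chosen so far, and $A$ is the affine function that makes $(x^*,z^*,\gamma^*)$ a pin. Add this pin to the set; the earlier pins are preserved. As $(x^*,z^*)$ tends to the solution, $\gamma^*\to\nabla f_k(x)$ and $A\to0$. So we can make $f_{k+1}-f_k$ smaller than $2^{-k-1}\varepsilon$, both in $C^2(B)$ and on the complex polydisc of radius $k$.

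The limit $f$ is entire and admissible, and it has all the chosen pins. If $c$ is feasible for $\CN_f$, then it is feasible for $\CN_{f_k}$ for all large $k$. After a late appearance of $(c,w)$, some pin certifies its solution from then on, and also in the limit.
\end{proof}

\section{A Smooth Game Solvable in Polynomial Time}
\label{sec.smooth}

Treating the inputs one at a time makes the solutions far too long. We now treat all inputs of a given length together, using bumps with disjoint supports. Throughout this section, constants depend only on $n$ and $w$.

\subsection{The foot of a point}

Fix a rational polytope $K$ with
\[
\{(x,z)\ge0: z\le f_0(x)+\varepsilon\}\ \subseteq\ K\ \subseteq\ \{(x,z)\ge0: z\le f_0(x)+2\varepsilon\}.
\]
It contains $\CN_f$ for every admissible $f$, and it lies in $[0,1]^m\times[0,2]$.

\begin{lemma}\label{lem.foot}
Let $\varepsilon$ be a small enough constant and let $f$ be admissible. Each $c\in K$ lies on $L_f(x)$ for exactly one $x\in B$, denoted $\foot(c)$. This point lies in $[-\frac12,\frac32]^m$, and
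\begin{equation}\label{eq.foot}
\dist(c,L_f(x))=\Theta(|x-\foot(c)|)\qquad\text{for all }x\in B .
\end{equation}
\end{lemma}

\begin{proof}
Write $V(x)=(x,f(x))$, and let $c=(x,z)\in K$. If $z<f(x)$, then $c$ is feasible and its solution provides a foot. If $z=f(x)$, then $x$ is a foot. If $z>f(x)$, then $z-f(x)\le3\varepsilon$, so the set of $x'\in B$ with $V(x')\le c$ lies within distance $6\varepsilon$ of $x$. The function $\prod_i(c_i-V_i(x'))^{w_i}$ has a positive maximum on this set, and the first-order condition at the maximum says that $c\in L_f(x')$.

Let $q(x)$ be the positive multiple of $(-\nabla f(x),1)$ with $\prod_iq_i^{w_i}=1$, and let $d(x)=w/q(x)$. The coordinates of $q$ and $d$ are uniformly Lipschitz and lie between positive constants. Put $W=\sum_iw_i$. For $c=V(x)-t\,d(x)$ and $c'=V(x')-t'd(x')$, with primes denoting values at $x'$,
\[
(q-q')\cdot(c-c')=(q-q')\cdot(V-V')+t\,(q'\cdot d-W)+t'(q\cdot d'-W).
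\]
The first term on the right is $\Omega(|x-x'|^2)$ by strong concavity. With $r_i=q'_i/q_i$ we have $q'\cdot d-W=\sum_iw_i(r_i-1-\log r_i)$, which is nonnegative and $O(|x-x'|^2)$. The same holds for $q\cdot d'-W$. So there is a constant $\tau>0$, independent of $\varepsilon$, such that
\[
t,t'\ge-\tau\quad\Longrightarrow\quad|x-x'|=O(|c-c'|).
\]
At a point of $L_f(x)$ with $t<-\tau$, the height above the graph of $f_0$ is at least $\Omega(\tau)-\varepsilon$. For small $\varepsilon$, such points are at distance $\Omega(1)$ from $K$. This proves uniqueness and the lower bound in (\ref{eq.foot}). The upper bound holds because $V$ and $d$ are Lipschitz and $K$ is bounded.
\end{proof}

Fix such an $\varepsilon$. By (\ref{eq.foot}), we can compute $\foot(c)$ to within $2^{-N}$ from $O(N)$ evaluations of $f$ and $\nabla f$, each to $N+O(1)$ bits. Indeed, suppose the foot is known to within $r$. Estimate $\dist(c,L_f(x))$ to within $\kappa r$ at the $O(1)$ nearby points of a dyadic grid in $B$ of mesh $\kappa r$, and keep the best point. For a small constant $\kappa$, it is within $r/2$ of the foot.

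\subsection{One stage of the construction}

The \emph{denominator} of a rational point or pin is the least common denominator of its entries. A stage receives a large integer $b$, an admissible $f$, and a set $\CP$ of pins of $f$ with denominators at most $2^b$. We call these pins and their lines \emph{old}. Let $\CC$ be the set of rational points of $K$ with denominator at most $2^b$. The goal is to put every point of $\CC$ on the line of a pin. We use four scales:
\[
\rho_1=2^{-b^2},\qquad\eta=2^{-b^3},\qquad\rho_2=2^{-b^4},\qquad\delta=2^{-b^5}.
\]
For $c\in\CC$, let $(\tilde x(c),\tilde z(c),\tilde\gamma(c))$ approximate $(x,f(x),\nabla f(x))$ at $x=\foot(c)$ to within $O(\delta)$, with entries in $\delta\Z$. The particular choice is made in Section \ref{sec.proc}.

A \emph{chord} is a line through two points of $\CC$. Order $\CC$ lexicographically by denominator and then numerators, and let $c_\ell,c'_\ell$ be the first two points of $\CC$ on the chord $\ell$. Call $\ell$ \emph{aligned} if $|\tilde x(c_\ell)-\tilde x(c'_\ell)|\le\eta$.

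\begin{lemma}\label{lem.sep}
\begin{enumerate}
\item Three noncollinear points of $\CC$ span a triangle of area at least $2^{-O(b)}$. If $\ell$ is a chord or an old line and $c\in\CC\setminus\ell$, then $\dist(c,\ell)\ge2^{-O(b)}$.
\item An aligned chord $\ell$ makes an angle at most $2^{O(b)}\eta$ with $L_f(\foot(c_\ell))$, and the feet of any two points of $\CC\cap\ell$ are within $2^{O(b)}\eta$ of each other.
\item On a chord that is not aligned, distinct points of $\CC$ have feet at least $2^{-O(b)}\eta$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
Twice the area of a triangle is at least the absolute value of any $2\times2$ minor of two of its edge vectors. If the vertices have denominators $2^{O(b)}$, a nonzero minor is at least $2^{-O(b)}$ in absolute value. Every chord or old line contains two such points of bounded norm. This proves part 1.

Let distinct $c,c'\in\CC\cap\ell$ have feet at distance $\Delta$. By (\ref{eq.foot}), $c'$ is within $O(\Delta)$ of the line $L_f(\foot(c))$, which contains $c$. Since $|c-c'|\ge2^{-2b}$, this line makes an angle at most $2^{O(b)}\Delta$ with $\ell$. By (\ref{eq.foot}) again, all points of $K\cap\ell$ have their feet within $2^{O(b)}\Delta$ of $\foot(c)$. Taking $c,c'=c_\ell,c'_\ell$ gives part 2. For part 3, note that the feet of $c_\ell$ and $c'_\ell$ are at least $\eta/2$ apart, so $2^{O(b)}\Delta\ge\eta/2$.
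\end{proof}

Call a point of $\CC$ \emph{lone} if it lies on no old line and no aligned chord. An \emph{item} is a lone point, or an aligned chord that is not old. Each item is given a point $c$, a rational line $\ell$ through $c$, and a radius $\rho$:
\begin{itemize}
\item For a chord, $\ell$ is the chord itself, $c=c_\ell$ and $\rho=\rho_1$.
\item For a lone point $c$, the line $\ell$ has direction $w/(-\tilde\gamma(c),1)$, and $\rho=\rho_2$.
\end{itemize}
Let $(x^*,z^*)$ be the orthogonal projection of $(\tilde x(c),\tilde z(c))$ onto $\ell$, and define $\gamma^*$ by requiring $w/(-\gamma^*,1)$ to be parallel to $\ell$. The item's \emph{ball} is the closed ball with center $x^*$ and radius $\rho$.

The angle between $\ell$ and $L_f(\foot(c))$ is at most $\alpha$, where $\alpha=2^{O(b)}\eta$ for a chord and $\alpha=O(\delta)$ for a lone point. Hence $(x^*,z^*,\gamma^*)$ is well defined and lies within $O(\alpha)$ of the triple $(x,f(x),\nabla f(x))$ at $x=\foot(c)$. In particular,
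\begin{equation}\label{eq.jet}
|z^*-f(x^*)|+|\gamma^*-\nabla f(x^*)|=O(\alpha).
\end{equation}
Let $\psi(u)=\exp(1-1/(1-|u|^2))$ for $|u|<1$, and $\psi(u)=0$ otherwise. This function is smooth, with $\psi(0)=1$ and $\nabla\psi(0)=0$. Define
\begin{equation}\label{eq.stage}
f^+(x)=f(x)+\sum_{\text{items}}\psi\!\left(\frac{x-x^*}{\rho}\right)\Bigl[z^*-f(x^*)+(\gamma^*-\nabla f(x^*))\cdot(x-x^*)\Bigr],
\end{equation}
and let $\CP^+$ consist of $\CP$ and the triples $(x^*,z^*,\gamma^*)$.

\begin{lemma}\label{lem.stage}
For large $b$, the balls are disjoint, lie inside $B$, and contain no center of an old pin. The members of $\CP^+$ are pins of $f^+$ with denominators at most $2^{b^6}$, and their lines cover $\CC$. For each $r$ there is a $b(r)$ such that $\|f^+-f\|_{C^r}\le2^{-b}$ whenever $b\ge b(r)$.
\end{lemma}

\begin{proof}
Let $\ell$ be an old line or a chord item, with center $x_\ell$. On bounded sets, $L_f(x_\ell)$ is within $2^{O(b)}\eta$ of $\ell$. By part 1 of Lemma \ref{lem.sep} and (\ref{eq.foot}), every $c\in\CC\setminus\ell$ therefore has its foot at distance at least $2^{-O(b)}$ from $x_\ell$. Any item other than $\ell$ contains such a point $c$, and its center is within $2^{O(b)}\eta$ of $\foot(c)$. So its center is at distance at least $2^{-O(b)}>2\rho_1$ from $x_\ell$. Two lone points span a chord that is not aligned, so by part 3 their centers are at least $2^{-O(b)}\eta>2\rho_2$ apart. Since feet lie in $[-\frac12,\frac32]^m$, the first statement follows.

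Consequently $f^+$ keeps the old pins and acquires the new ones, whose denominators are $2^{O(b^5)}$. The line of a new pin is the line $\ell$ of its item, so $\CC$ is covered. Finally, by (\ref{eq.jet}) each term of (\ref{eq.stage}) has $C^r$ norm $O_r(\alpha\rho^{-r})$. Here $\alpha\rho^{-r}$ is at most $2^{-b^3+rb^2+O(b)}$ or $2^{-b^5+rb^4+O(1)}$, and the terms have disjoint supports.
\end{proof}

Choose a large constant $b_0$ and set $b_{j+1}=b_j^6$. Start with $f_0$ and $\CP_0=\emptyset$. Stage $j$ uses $b=b_j$ and turns $(f_j,\CP_j)$ into $(f_{j+1},\CP_{j+1})$. We take $b_0\ge b(2)$ and $\sum_j2^{-b_j}\le\varepsilon$, so that every $f_j$ is admissible. By Lemma \ref{lem.stage}, the $f_j$ converge in every $C^r$ to a smooth admissible function $f_\infty$, which has all the pins of all the $\CP_j$.

\subsection{Three procedures}
\label{sec.proc}

A stage may have exponentially many items, but at most one of them matters at any given point. The following deterministic procedures exploit this. We define $(\tilde x,\tilde z,\tilde\gamma)$ in stage $j$ to be the rounded output of the search described after Lemma \ref{lem.foot}, run with Procedure 1 for $f_j$. This refers only to earlier stages.

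\paragraph{Procedure 1: Given rational $x\in B$, evaluate $f_j(x)$ and $\nabla f_j(x)$ to $N$ bits.}
For $j=0$ this is immediate. Otherwise use Procedure 3 to find the item of stage $j-1$ whose ball contains $x$, if there is one. Evaluate $f_{j-1}$ and its gradient at $x$ and at $x^*$ to $N+O(b_{j-1}^4)$ bits, and apply (\ref{eq.stage}).

\paragraph{Procedure 2: Given rational $c\in K$, find the pin of $\CP_j$ whose line contains $c$, if any.}
The center of such a pin must be the foot of $c$ with respect to $f_j$. Compute this foot to within $2^{-b_j}$, which is less than every radius used before stage $j$. Call Procedure 3 at the resulting point for each stage $i<j$, and test exactly whether $c$ lies on the line of a returned pin.

\paragraph{Procedure 3: Given rational $x\in B$, find the item of stage $j$ whose ball contains $x$, if any, and its pin.}
Approximate $L=L_{f_j}(x)$ by a rational line, using Procedure 1. For $\rho=\rho_1,\rho_2$, intersect $K$ with a rational polyhedral tube around this line whose width is a large constant times $\rho$. By (\ref{eq.foot}), the resulting polytope $T_\rho$ contains every point of $K$ whose foot is within $2\rho$ of $x$. Conversely, all its points are within $O(\rho)$ of $L$ and have their feet within $O(\rho)$ of $x$. Triangles in $T_\rho$ have area $O(\rho)$, so $\CC\cap T_\rho$ is collinear by part 1 of Lemma \ref{lem.sep}.

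Finding the first point of $\CC$ in a rational polytope, or the first point other than a given one, takes a constant number of integer programs in $n+1$ variables: the denominator and the numerators. So we can carry out the following two steps.
\begin{enumerate}
\item If $\CC\cap T_{\rho_1}$ has at least two points, let $\ell$ be the chord it spans. Compute $c_\ell$ and $c'_\ell$, and test whether $\ell$ is aligned. Test whether it is old by applying Procedure 2 to $c_\ell$ and $\CP_j$. If $\ell$ is an item, compute its pin, and return it if its ball contains $x$.
\item If $\CC\cap T_{\rho_2}$ is a single point $c$, test whether $c$ is lone. Procedure 2 decides whether $c$ lies on an old line. By part 2 of Lemma \ref{lem.sep}, an aligned chord through $c$ has all its points of $\CC$ in $T_{\rho_1}$, so it can only be the chord tested in step 1. If $c$ is lone, compute its pin, and return it if its ball contains $x$.
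\end{enumerate}
No item is missed. If $x$ lies in the ball of a chord $\ell$, then $c_\ell,c'_\ell\in T_{\rho_1}$, and step 1 finds $\ell$. If $x$ lies in the ball of a lone point $c$, then $c\in T_{\rho_2}$. By part 3 of Lemma \ref{lem.sep}, $T_{\rho_2}$ contains no other point of $\CC$, and step 2 finds $c$.

\begin{lemma}\label{lem.time}
Each procedure, called with index $j$, runs in time polynomial in $b_j$, $N$ and the length of its argument.
\end{lemma}

\begin{proof}
Let $t_j$ bound the total number of calls generated by Procedure 1 for $f_j$, or by Procedure 3 for a stage $i<j$. Procedure 2 for $\CP_j$ generates $O(b_j)\,t_j$ calls, and Procedure 3 for stage $j$ generates $O(b_j^5)\,t_j$ calls. Hence $t_{j+1}\le b_j^{O(1)}t_j$. Since $b_0b_1\cdots b_j\le b_j^{6/5}$, we get $t_{j+1}\le b_j^{O(1)}$.

Each point passed in a call is either the original argument or has $O(b_j^6)$ bits, and no precision exceeds $N+O(b_j^6)$. Apart from its subcalls, each call performs rational arithmetic, approximates $\psi$ and its gradient, and solves integer programs in fixed dimension. All of this takes polynomial time.
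\end{proof}

\begin{theorem}\label{thm.smooth}
For every $n\ge2$ and every vector of clouts $w$, there is a rational game $(\CN,w)$ whose Pareto frontier is $C^\infty$ and has positive curvature everywhere. Given $c\in\Q^n$, a polynomial time algorithm decides whether $c\in\CN$, returns a separating hyperplane if it is not, and returns the exact solution if $c$ is feasible. In particular, for $n=2$ the game lies in NB2 and not in LNB2.
\end{theorem}

\begin{proof}
Take $\CN=\CN_{f_\infty}$. If $c\notin K$, a facet of $K$ separates $c$ from $\CN$. Otherwise let $j$ be least such that the denominator of $c$ is at most $2^{b_j}$. Then $b_{j+1}$ is polynomial in the length of $c$. By Lemmas \ref{lem.stage} and \ref{lem.time}, Procedure 2 finds in polynomial time a pin $(x,z,\gamma)\in\CP_{j+1}$ whose line contains $c$. This is also a pin of $f_\infty$. Write
\[
c=(x,z)-t\,\frac{w}{(-\gamma,1)},\qquad t\in\Q .
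\]
If $t>0$, then $c$ is feasible and its solution is the rational point $(x,z)$. If $t=0$, then $c$ lies on the frontier of $\CN$ and is not feasible. If $t<0$, then the tangent hyperplane at $(x,z)$, whose normal is $(-\gamma,1)$, separates $c$ from $\CN$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CDV} D. Chakrabarty, N. Devanur and V. V. Vazirani. Rationality and strongly polynomial solvability of Eisenberg--Gale markets with two agents. \emph{SIAM J. Discrete Math.} 24 (2010), 1117--1136.
\bibitem{DM} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85 (1994), 19--56.
\bibitem{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Ann. Math. Statist.} 30 (1959), 165--168.
\bibitem{Huh} J. Huh. Varieties with maximum likelihood degree one. arXiv:1301.2732.
\bibitem{HS} J. Huh and B. Sturmfels. Likelihood geometry. arXiv:1305.7462.
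\bibitem{JV} K. Jain and V. V. Vazirani. Eisenberg--Gale markets: algorithms and game-theoretic properties. \emph{Games Econom. Behav.} 70 (2010), 84--106.
\bibitem{Kalai} E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. \emph{Internat. J. Game Theory} 6 (1977), 129--133.
\bibitem{Lang} S. Lang. \emph{Fundamentals of Diophantine Geometry}. Springer, 1983.
\bibitem{Len} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8 (1983), 538--548.
\bibitem{Lom} D. Lombardo. On the analytic bijections of the rationals in $[0,1]$. arXiv:1606.07012.
\bibitem{MS} D. Marques and J. Schleischitz. On a problem posed by Mahler. arXiv:1501.02731.
\bibitem{Nash} J. F. Nash. The bargaining problem. \emph{Econometrica} 18 (1950), 155--162.
\bibitem{Ck} \emph{On $C^k$-functions mapping $\Q$ into itself and Mahler's problem on Liouville numbers.} Preprint, arXiv:2607.24427, 2026.
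\bibitem{Pila} J. Pila. Geometric postulation of a smooth function and the number of rational points. \emph{Duke Math. J.} 63 (1991), 449--463.
\bibitem{St} P. St\"ackel. Ueber arithmetische Eigenschaften analytischer Functionen. \emph{Math. Ann.} 46 (1895), 513--520.
\bibitem{Surroca} A. Surroca. Valeurs alg\'ebriques de fonctions transcendantes. \emph{Int. Math. Res. Not.} (2006).
\bibitem{V1} V. V. Vazirani. 2-player Nash and nonsymmetric bargaining games: algorithms and structural properties. arXiv:0908.1181.
\bibitem{V2} V. V. Vazirani. Rational convex programs, their feasibility, and the Arrow--Debreu Nash bargaining game. arXiv:1010.4280.
\end{thebibliography}

\end{document}
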